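# On the Price of Adversarial Robustness When One Observation per Episode Is False

Claude

*Autonomous unpublished manuscript*

## Abstract

When perturbations of the observed state cannot change the optimal action, the Bellman optimal policy is also optimally robust. Li et al. (2025b) asked whether learning can realize this alignment, and traced the failures of policy gradient methods to the strongest adversary. We show that for an agent learning under an external attack, *the obstacle is statistical, and one false observation per episode is enough to create it*.

Consider tabular problems with horizon $H$ and returns in $[0,1]$. With two actions, four states per step and a free clean simulator, every learner needs $2^{\Omega(H)}$ attacked episodes to reach accuracy $1/H$. Without the simulator, there are instances of polynomial size on which every learner loses $0.9$ per episode for $\exp(\Omega(H^{1/3}))$ episodes. We determine the exponent at every accuracy $\varepsilon$, up to logarithmic factors. It is $\min\{H,(H/\varepsilon^2)^{1/3}\}$ for a learner that knows the optimal value function, and $\min\{H,(H/\varepsilon^2)^{1/3},\varepsilon^{-2}\}$ for one with a clean simulator. The upper bounds come from a policy optimization method that consults its critic at secret random times. If the true states are revealed after each episode, polynomially many episodes suffice against any number of attacks.

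## 1 Introduction

Small perturbations of an agent's observations can destroy its return (Huang et al., 2017), even when they occur at only a few well-chosen steps (Lin et al., 2017). Zhang et al. (2020) modeled this threat as a state-adversarial Markov decision process (SA-MDP), in which an optimal robust policy (ORP) need not exist. Li et al. (2024; 2025a) then isolated the *intrinsic* case (ISA-MDP), where a perturbed state has the same optimal actions as the true one. There the Bellman optimal policy is unaffected by every attack, so robustness costs nothing in principle.

Li et al. (2025b) asked whether this alignment can be realized by learning. They found that standard policy optimization (SPO) reaches good but fragile policies, while adversarially robust policy optimization (ARPO) stalls at poor stationary points. They attributed the latter to the strongest adversary and proposed training against a milder one. Their analysis concerns particular gradient methods, which leaves two questions open. Is there a tension that *no* algorithm avoids? If so, how weak must the adversary be for it to disappear?

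In this paper, we answer both questions for an agent that sees only the attacked observations and its rewards. We measure the adversary's strength by the number $k$ of observations it may falsify in an episode. An adversary with $k=H$ can hide a combination lock of length $H$, so one might expect a cost of about $2^k$. That expectation fails at $k=1$. A single false observation, placed at a suitably random time, hides a lock of length $\Omega(H)$.

For fixed $k$, the number of episodes needed to reach average loss $\varepsilon$ is exponential in the following quantity, up to logarithmic factors in the exponent.

| Side information | $\varepsilon\le 1/H$ | $1/H\le\varepsilon\le H^{-1/4}$ | $H^{-1/4}\le\varepsilon\le 0.9$ |
|---|---|---|---|
| Optimal value function | $H$ | $(H/\varepsilon^2)^{1/3}$ | $(H/\varepsilon^2)^{1/3}$ |
| Clean simulator | $H$ | $(H/\varepsilon^2)^{1/3}$ | $\varepsilon^{-2}$ |

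Our contributions are as follows.

- We prove that the optimality-robustness tension can be information-theoretic. The lower bounds hold for every learner, against a fixed adversary that lies at most once per episode and never changes the optimal action.
- We identify the mechanism. By reporting a favorable transition one step late, the adversary makes the environment look like a worse, unattacked MDP for exponentially many episodes.
- We give Checkpointed ARPO (CARPO), which matches both lower bounds up to logarithmic factors in the exponent.
- We show that revealing the true states in hindsight removes the exponential cost for every $k$. The dividing line is therefore access to the true state, and no positive attack budget is small enough to replace it.

## 2 Preliminaries and Notations

**MDP.** We consider episodic MDPs with steps $h=1,\dots,H$, at most $S$ states per step, $A\ge2$ actions and a fixed initial state $s_1$. The rewards $r_h(s,a)$ are nonnegative and sum to at most $1$ along every trajectory from every state. We write $V_h^*$ and $Q_h^*$ for the optimal value functions, with $V_h^*=0$ for $h>H$. The set of deterministic Markov policies is $\Pi$, so $|\Pi|\le A^{SH}$. The policy $\pi^*\in\Pi$ picks the optimal action of smallest index.

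**ISA-MDP.** Following Li et al. (2025a), the intrinsic neighborhoods satisfy
$$s\in B_h^*(s)\subseteq\{o:\ \arg\max_aQ_h^*(o,a)=\arg\max_aQ_h^*(s,a)\}.$$
At step $h$, the adversary sees the true state $s_h$ and shows the learner some $o_h\in B_h^*(s_h)$. The learner chooses $a_h$ and observes $r_h(s_h,a_h)$. The adversary may randomize, remember the history and know the learner's algorithm, but it does not see the learner's private coins. It has *budget* $k$ if, on every history, $o_h\neq s_h$ for at most $k$ steps of each episode.

Since $\pi^*(o_h)=\pi^*(s_h)$, the policy $\pi^*$ earns $V_1^*(s_1)$ against every such adversary and is an ORP.

**Learning.** The learner knows the state and action sets and $k$. It does not know the MDP, the sets $B^*$ (which depend on $Q^*$), or the adversary. If $R_i$ is its return in episode $i$, its loss is
$$\mathrm{Loss}_T=V_1^*(s_1)-\frac1T\sum_{i=1}^T\mathbb E[R_i].$$
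The *episode complexity* is the least $T$ for which some learner has $\mathrm{Loss}_T\le\varepsilon$ on all instances with parameters $(S,A,H,k)$. We distinguish four versions.

1. $T_{\rm blind}$: the learner has no side information.
2. $T_{\rm crit}$: it is given $V^*$, that is, a perfect critic.
3. $T_{\rm sim}$: it may query a clean simulator, which maps $(h,s,a)$ to the reward and a sampled next state. Queries are free, and their number may be any finite bound fixed in advance.
4. $T_{\rm hind}$: the true states are revealed at the end of each episode.

Throughout, $\varepsilon\in(0,0.9]$ and
$$n_{\rm crit}=\min\{H,(H/\varepsilon^2)^{1/3}\},\qquad n_{\rm sim}=\min\{n_{\rm crit},\varepsilon^{-2}\}.$$

**Terminology Clarification.** The simulator model describes an agent that may run SPO for as long as it likes and must then adapt to an unknown attacker. The hindsight model covers training in which the trainer generates the attacks itself, as in the experiments of Li et al. (2025b).

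## 3 Optimality-Robustness Tension Under a Single False Observation

This section states the lower bounds and explains the mechanism behind them. Complete proofs are in Appendix C.

### 3.1 Exponential Lower Bounds for Every Learner

In both theorems, $C_0$ is an absolute constant and $k\ge1$ is arbitrary.

**Theorem 3.1 (Hardness Despite a Clean Simulator).** *If $S\ge2H$ and $n_{\rm sim}\ge C_0$, then*
$$T_{\rm sim}>2^{\,n_{\rm sim}/C_0}.$$
*For $\varepsilon\le1/H$, it suffices that $S\ge4$.*

**Theorem 3.2 (Hardness Despite a Perfect Critic).** *If $A\ge H^2$, $S\ge AH$ and $n_{\rm crit}\ge C_0$, then*
$$T_{\rm crit}>A^{\,n_{\rm crit}/C_0}.$$

Both bounds apply to $T_{\rm blind}$. The adversary uses the same rule in every episode, and the expected loss exceeds $\varepsilon$ in *each* episode. The bounds therefore also apply to the policy returned at the end of training.

### 3.2 Delayed Reports Conceal a Combination Lock

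**The Hard Instances.** Fix integers $L\ge2$ and $N\ge1$, and put
$$m=2LN,\qquad \eta=\frac1{2L},\qquad g=\frac{\eta}{16L}.$$
Divide steps $1,\dots,m$ into $N$ blocks of length $2L$. Let $\alpha_h=g$ in the first half of each block and $\alpha_h=0$ in the second half.

Actions are elements of $\mathbb Z_A$. A state is a triple $(c,x,b)$, with a counter $c$, a bit $x$ and a label $b\in\mathbb Z_A$. In block $j$ the counter lies in $\{0,\dots,j-1\}$. The initial state is $(0,0,0)$, and each later label is drawn afresh and uniformly.

An instance $\mathcal M_{z,\xi}$ has a key $z\in\mathbb Z_A^m$ and a tie-breaking parameter $\xi\in[0,1/4]$. The *right action* at step $h$ is $b$ if $x=1$, and $b+z_h$ if $x=0$. The action generates a bit $y_h$ with
$$\Pr(y_h=1)=\begin{cases}1&\text{if }x=1\text{ and the action is right},\\ \eta+\alpha_h+\xi&\text{if }x=0\text{ and the action is right},\\ \eta+\alpha_h'&\text{if the action is wrong.}\end{cases}$$
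In **Family I**, $\alpha_h'=\alpha_h$. In **Family II**, $\alpha'_h=0$.

The next counter and bit are $(c,y_h)$ inside a block, and $(c+y_h,0)$ at the end of a block. At step $m+1$ the state is the counter $c$ alone. It pays $\rho(c)$, where $\rho:\{0,\dots,N\}\to[0,1]$ is strictly increasing. All other rewards are zero, and any remaining steps have a single dummy state.

The *null MDP* $\mathcal M_\varnothing$ has $\alpha_h=\alpha_h'=\xi=0$. It does not depend on $z$.

**One Lie Carries a Long Secret.** The real MDP turns the bit on slightly more often than the null MDP does. The adversary hides this surplus by showing $(c,0,b-z_h)$ in place of $(c,1,b)$. The two states have the same right action. If the learner guesses that action wrongly, the hidden bit is reset and the surplus is destroyed.

If the learner guesses correctly, the bit survives, and the adversary must now report it because its budget is spent. It offsets this late report by delaying an equal probability mass of *new* transitions, on trajectories where it has not yet lied. The surplus thus stays hidden for many steps, although each trajectory contains at most one lie. Exposing it takes on the order of $L$ correct guesses in one episode.

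**Proposition 3.1 (Disguise).** *For every $z$ there is an adversary $\nu_z$ of budget one, whose only lie is the substitution above, with the following property. Fix a learner whose side information does not depend on $z$. Let $\mathbb P_z$ be the law of its $T$-episode transcript in $\mathcal M_{z,0}$ under $\nu_z$, and let $\mathbb P_\varnothing$ be the law in the unattacked $\mathcal M_\varnothing$. Then, for uniform $z$,*
$$\mathbb E_z\,\mathrm{TV}(\mathbb P_z,\mathbb P_\varnothing)\le\begin{cases}T(m+1)2^{-L}&\text{in Family I, if }A=2\text{ and }N\le L,\\ T(2eN/A)^L&\text{in Family II.}\end{cases}$$

**Origin of the Exponents.** Each block hides an advantage of order $1/L$, and $N$ blocks amplify it to $\varepsilon\approx\sqrt N/L$. Together with $H\approx LN$, this gives $L\approx(H/\varepsilon^2)^{1/3}$.

In Family I the clean dynamics do not depend on the key when $\xi=0$, so a simulator is useless. However, each block then uses the lie with probability about $1/L$. This limits $N$ to about $L$, and hence $L$ to about $\varepsilon^{-2}$. In Family II the surplus appears only after a correct guess, which removes that limit.

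Family I exhibits the tension directly. The policy that always plays the displayed label has natural return within $m\xi$ of the optimum, and an ORP with optimal return exists. Yet no learner approaches that return under attack until exponentially many episodes have passed.

## 4 Realizing the Alignment via Random Checkpoints

We now show that the exponents of Section 3 are correct. The idea is to judge short segments of behavior by a critic, while hiding from the adversary when the judgment will take place.

### 4.1 Checkpointed Adversarially Robust Policy Optimization

Let $\hat V$ be a critic with values in $[0,1]$ and $\hat V_t=0$ for $t>H$. Define the *displayed value*
$$Y_t=\min\Big\{1,\ \sum_{i<t}r_i+\hat V_t(o_t)\Big\},$$
which equals the return $R$ for all $t>H$. For parameters $\beta\in(0,1]$ and $\sigma\in[0,1]$, let
$$\chi(u)=\max\{-\sigma,\min\{u,\sigma\}\},\qquad\psi(u)=u-\chi(u)+\beta u^2.$$

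**Algorithm 1 (CARPO).** The remaining parameters are integers $L$ and $\bar L\ge 2k$ and a step size $\lambda$. For each $h$, keep a distribution $p_h$ on $\Pi$, initially uniform. Start each episode at $h=1$, and repeat the following *segment* while $h\le H$.

1. Privately draw $\pi\sim p_h$ and, independently, $j\ge0$ with probability $\omega_j=L^{-1}(1-L^{-1})^j$. Set the checkpoint $h'=h+2k+j$.
2. Play $\pi$ on the observations at steps $h,\dots,\min\{h'-1,H\}$, and read $Y_h,\dots,Y_{h'}$.
3. Let $Z_{h'}$ be the projection of $Y_{h'}$ onto the interval between the $(k+1)$-th smallest and the $(k+1)$-th largest of these values.
4. If $\sigma>0$, run $\pi$ over the same steps in the simulator, starting from $o_h$. Let $\Delta'$ be the simulated reward, plus $\hat V_{h'}$ at the final state, minus $\hat V_h(o_h)$. If $\sigma=0$, set $\Delta'=0$.
5. Compute the gain $G=\psi(Z_{h'}-Y_h)+\chi(\Delta')\in[-2,3]$.
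6. Let $\Pi'$ be the set of policies that would have taken the same actions in steps 2 and 4. If $h'-h\le\bar L$, multiply their weights by $\exp\big(-\lambda\frac{3-G}{5\,p_h(\Pi')}\big)$ and renormalize $p_h$.
7. Set $h\leftarrow h'$.

The random checkpoint and the projection limit the effect of lies to $O(k/L)$ times the true fluctuation of the value. The quadratic term in $\psi$ compensates $\pi^*$ for this error. It is cheap overall, because a bounded supermartingale has bounded expected quadratic variation. When a simulator is available, $\chi$ replaces small observed fluctuations by clean ones, which removes the polynomial dependence of the exponent on $H$.

### 4.2 Matching Upper Bounds

**Theorem 4.1 (Episode Complexity of CARPO).** *For an absolute constant $C$ and all $k\ge1$,*
$$T_{\rm crit}\le S\varepsilon^{-2}A^{Ck^3n_{\rm crit}\log(2H)},\qquad T_{\rm sim}\le S\varepsilon^{-2}A^{Ck^3n_{\rm sim}\log(2H)}.$$
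*The second bound uses at most $TH+\mathrm{poly}(S,A,H,1/\varepsilon)$ simulator queries. Without side information, $T_{\rm blind}\le\lceil2\varepsilon^{-2}A^HSH\ln A\rceil$.*

The proof is in Appendix D. For fixed $k$, Theorems 3.1, 3.2 and 4.1 together establish the table in Section 1. They also show that, in the worst case, $T_{\rm blind}=2^{\Theta(H)}$ for $A=2$, $S=4$ and $\varepsilon=1/H$, whatever the value of $k\ge1$. At this accuracy, one lie costs as much as $H$ lies, up to the constant in the exponent.

The exponential cost disappears once the lies are disclosed. The proof is in Appendix E.

**Proposition 4.1 (Polynomial Complexity in Hindsight).** *For every $k\le H$, $T_{\rm hind}=\tilde O(H^4S^2A/\varepsilon^2)$.*

## 5 Conclusion

In an ISA-MDP, one policy is both optimal and robust, but learning to match it under attack can take exponentially many episodes. Reducing the adversary to one false observation per episode does not remove this cost. A perfect critic or a clean simulator does not remove it either, and in each case we have determined the exponent that remains. Access to the true states does remove it. Statistically, this access is the decisive advantage of training against self-generated attacks.

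## A Outline of Appendix

- **Appendix B** discusses related work and the origins of the techniques.
- **Appendix C** proves Proposition 3.1 and Theorems 3.1 and 3.2.
- **Appendix D** proves Theorem 4.1.
- **Appendix E** proves Proposition 4.1.
- **Appendix F** lists limitations and open questions.

## B Related Work

**Learning Against State Adversaries.** The closest formulation is that of Liu et al. (2024), who study online adaptation to an unknown state adversary. They rule out regret $\mathrm{poly}(S,A,H)\,T^{\alpha}$ with $\alpha<1$ against the best history-dependent policy. Their model neither limits the number of attacks nor requires attacks to preserve optimal actions. We impose both restrictions, while allowing the adversary to remember the current episode. Franzmeyer et al. (2024) study attacks whose observations mimic the unattacked environment. Our adversary mimics a different and worse environment, under a hard budget of one.

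**Limited Corruption.** Corruption-robust algorithms pay for each corrupted episode (Lykouris et al., 2021; Wei et al., 2022), so their bounds are vacuous when all episodes may be attacked. Schlisselberg et al. (2026) allow adversarial transitions at a *fixed* set of steps and obtain regret exponential only in the size of that set. Our results show that no analogous guarantee holds for a false observation whose timing is adaptive.

**Realizability of the Optimal Policy.** The intrinsic condition is a form of $\pi^*$-irrelevance (L. Li et al., 2006). Fully hidden combination locks show that such conditions do not by themselves permit efficient learning (Krishnamurthy et al., 2016). For exponentially large state spaces with resets, see Krishnamurthy et al. (2025) and G. Li (2026). The second half of each of our blocks prevents backward induction, as does the "poison" suffix in the latter work. The new ingredient here is hiding the lock in a small MDP whose state is displayed correctly at all steps but one.

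**Algorithmic Ingredients.** CARPO uses EXP4 (Auer et al., 2002), horizon truncation by a value function (Sun et al., 2018), and importance weighting over blocks of steps, as in G. Li (2026). Those methods do not address a critic that is evaluated at falsified states. Proposition 4.1 is a short adaptation of optimism (Jaksch et al., 2010), in the spirit of hindsight observability (Lee et al., 2023).

## C Analysis of the Lower Bounds

### C.1 Preparations

Let $F(p)=\mathbb E\,\rho(\mathrm{Bin}(N,p))$, and set
$$p_0=1-(1-\eta)^{2L},\qquad p_1=1-(1-\eta)^L(1-\eta-g)^L.$$

**Lemma C.1 (Structure of the Instances).** *Let $\xi>0$. In $\mathcal M_{z,\xi}$, the right action is the unique optimal action at steps $1,\dots,m$, the function $V^*$ does not depend on $z$, and $V_1^*(s_1)\ge F(p_1)$. The optimal return of $\mathcal M_\varnothing$ is $F(p_0)$. Moreover, $p_1-p_0\ge1/(128L)$.*

*Proof.* Let $W_h(c,y)$ be the optimal expected return given counter $c$ at step $h$ and $y_h=y$. We show by backward induction that $W_h$ is independent of $z$ and strictly increasing in both arguments. This holds for $W_m(c,y)=\rho(c+y)$.

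Given the claim at step $h$, an action is optimal exactly when it maximizes $\Pr(y_h=1)$. Only the right action does so. Hence, with $q=\eta+\alpha_h+\xi<1$,
$$V_h^*(c,1,b)=W_h(c,1),\qquad V_h^*(c,0,b)=qW_h(c,1)+(1-q)W_h(c,0).$$
So $V_h^*$ is independent of $b$ and $z$, and strictly increasing in $c$ and $x$. The value $W_{h-1}(c,y)$ is either $V_h^*(c,y,\cdot)$ or $V_h^*(c+y,0,\cdot)$, which completes the induction.

Under right actions, the blocks increase the counter independently, each with the same probability, which is at least $p_1$. The same induction shows that right actions are optimal in $\mathcal M_\varnothing$, where that probability is $p_0$. Finally, by the mean value theorem and Bernoulli's inequality,
$$p_1-p_0\ge(1-\eta)^L\,Lg\,(1-\eta-g)^{L-1}\ge\frac{Lg}4=\frac1{128L}.\qquad\square$$

**Lemma C.2 (Amplification).** *Let $u=\sqrt N(p_1-p_0)$. There is a strictly increasing $\rho$ with values in $[0,1]$ such that*
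$$\Gamma:=F(p_1)-F(p_0)\ge0.99\max\Big\{\frac{\min\{u,1\}}8,\ 1-\frac2{u^2}\Big\}.$$

*Proof.* It suffices to attain each term of the maximum by a nondecreasing function $\rho_0$, and then take $\rho(c)=0.99\rho_0(c)+0.01c/N$.

For the second term, use the threshold at $N(p_0+p_1)/2$ and Chebyshev's inequality.

For the first term, let $\rho_0(c)$ be $\frac12+\frac{c-Np_0}{6\sqrt N}$ clipped to $[0,1]$. With $B\sim\mathrm{Bin}(N-1,p)$,
$$\frac d{dp}\mathbb E\rho_0(\mathrm{Bin}(N,p))=N\,\mathbb E[\rho_0(B+1)-\rho_0(B)].$$
With probability at least $3/4$ we have $|B-(N-1)p|\le\sqrt N$. If $p_0\le p\le p_0+N^{-1/2}$, then on this event both $B$ and $B+1$ lie within $3\sqrt N$ of $Np_0$. The derivative is therefore at least $\sqrt N/8$ for such $p$. Integrating gives the claim. $\square$

### C.2 The Adversary

Write the displayed state as $(c_h,\tilde x_h,\tilde b_h)$. Let $\tilde y_h=\tilde x_{h+1}$ inside a block, and $\tilde y_h=c_{h+1}-c_h$ at the end of a block. We classify steps using only the displayed history and $z$.

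- Step $h$ is *held* if $\tilde x_h=1$ and $a_h=\tilde b_h$. Otherwise it is *open*.
- It is a *hit* if $\tilde x_h=0$ and $a_h=\tilde b_h+z_h$.
- It is an *arrival* if it is open and $\tilde y_h=1$.

In $\mathcal M_\varnothing$, we have $\tilde y_h=1$ at held steps and $\tilde y_h\sim\mathrm{Bernoulli}(\eta)$ at open steps.

Let $\theta_h$ be $0$ at held steps, $\alpha_h$ at hits, and $\alpha_h'$ otherwise. Put $q_h=\eta+\theta_h$. Starting from $(D_1,w_1)=(0,1)$, define
$$e_h=\theta_h+\mathbb I(h\text{ is a hit})\,D_h(1-q_h),\tag{1}$$
$$(D_{h+1},w_{h+1})=\begin{cases}(0,\ w_h)&\text{if }h\text{ is held},\\[2pt]\Big(0,\ \dfrac{w_hq_h-e_h}{\eta}\Big)&\text{if }h\text{ is an arrival},\\[6pt]\Big(\dfrac{e_h}{1-\eta},\ \dfrac{w_h(1-q_h)}{1-\eta}\Big)&\text{otherwise.}\end{cases}\tag{2}$$
Call step $h$ *feasible* if $e_h<w_hq_h$ and, in case $h$ ends a block, $e_h=0$.

**Definition of $\nu_z$.** Suppose that steps $1,\dots,h$ of the episode are feasible, that no lie has yet been told in it, and that $y_h=1$. Then, with probability $e_h/(w_hq_h)$, the adversary shows $(c,0,b-z_{h+1})$ in place of $s_{h+1}=(c,1,b)$. In every other case it tells the truth.

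This rule has budget one on every history. It never lies just after the end of a block, because feasibility requires $e_h=0$ there. By Lemma C.1, it is intrinsic in $\mathcal M_{z,\xi}$ for every $\xi>0$.

**Lemma C.3 (Exact Imitation).** *Let $\xi=0$. Consider a displayed history ending in $o_h$ whose steps $1,\dots,h-1$ are feasible. It has the same probability under $\nu_z$ as in $\mathcal M_\varnothing$. Conditionally on it, $o_h$ is false with probability $D_h$, and $o_1,\dots,o_h$ are all true with probability $w_h$.*

*Proof.* We use induction on $h$, the case $h=1$ being immediate. Assume the claim at $h$, and let step $h$ be feasible. Given the displayed history, the action is independent of the true trajectory, so we may condition on it as well.

If step $h$ is held, then $o_h$ is true, $y_h=1$ and $e_h=0$. No lie follows, in agreement with (2).

Now let step $h$ be open. If $o_h$ is true, then $y_h=1$ with probability $q_h$. If $o_h$ is false, the true bit is $1$ and the right action is $\tilde b_h+z_h$. In that case $y_h=1$ surely at a hit, and with probability $\eta+\alpha_h'=q_h$ otherwise. Therefore
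$$\Pr(y_h=1)=q_h+\mathbb I(h\text{ is a hit})D_h(1-q_h)=\eta+e_h.$$

The event that no lie has been told and $y_h=1$ has probability $w_hq_h$. So the adversary lies at step $h+1$ with probability exactly $e_h$, and $\Pr(\tilde y_h=1)=\eta$.

The event that $o_1,\dots,o_{h+1}$ are all true has probability $w_hq_h-e_h$ jointly with $\tilde y_h=1$. It has probability $w_h(1-q_h)$ jointly with $\tilde y_h=0$. Bayes' rule now gives (2).

In both cases, the next true label is uniform and independent of all these events. The same is then true of the displayed label, whether or not it is shifted. $\square$

**Lemma C.4 (Infeasibility Is Rare).** *Let an episode be generated in $\mathcal M_\varnothing$ by any learner, and let $z$ be uniform and independent of it. The probability that some step is infeasible is at most $(m+1)2^{-L}$ in Family I with $A=2$ and $N\le L$. It is at most $(2eN/A)^L$ in Family II.*

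*Proof.* Let $\ell_h$ be the number of consecutive hits ending at step $h$. Let $\mathcal J$ be the set of arrivals that do not end a block. Put $e_0=\theta_0=0$.

Since $D_h\le e_{h-1}/(1-\eta)$ and $q_h\ge\eta$, equation (1) gives $e_h\le\theta_h+\mathbb I(h\text{ is a hit})e_{h-1}$. Hence
$$e_h\le\sum_{i=h-\ell_h}^h\theta_i.\tag{3}$$

We claim that every step is feasible if
$$\max_h\ell_h<L\qquad\text{and}\qquad\Lambda:=2\sum_h\theta_h+\frac1\eta\sum_{h\in\mathcal J}e_h\le\frac12.\tag{4}$$
By (3), the first condition gives $e_h\le gL<\eta/2$. It also gives $e_h=0$ at block ends, because $\theta$ vanishes on second halves.

As long as the earlier steps are feasible, $w_h\in[0,1]$ by Lemma C.3. By (2), $w$ then decreases by at most $e_h/\eta$ at an arrival and by at most $2\theta_h$ at any other step. By induction, $w_h\ge1-\Lambda\ge1/2$ and $e_h<\eta/2\le w_hq_h$ for all $h$. This proves the claim.

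We use two further facts. First, if $h\in\mathcal J$, then $\tilde x_{h+1}=1$, so step $h+1$ is not a hit. The intervals $[h-\ell_h,h]$ for $h\in\mathcal J$ are therefore disjoint. Second, given the episode, the hit indicators are independent, and each has probability at most $1/A$.

*Family II.* Let $K$ be the number of hits. Since $\theta$ vanishes except at hits, (3) and disjointness give $\Lambda\le2gK+gK/\eta\le K/(8L)$. So (4) holds whenever $K<L$, and
$$\Pr(K\ge L)\le\binom mLA^{-L}\le(2eN/A)^L.$$

*Family I.* The first condition in (4) fails with probability at most $m2^{-L}$. Let $U=\sum_{h\in\mathcal J}(1+\ell_h)$. Since $2\sum_h\theta_h\le2gLN\le gL/\eta$, we have $\Lambda\le(L+U)/(16L)$. It remains to bound $\Pr(U>7L)$.

Given the episode, the variables $\ell_h$ for $h\in\mathcal J$ depend on disjoint sets of coordinates of $z$. They satisfy $\Pr(\ell_h\ge j)\le2^{-j}$, so $\mathbb E_z(4/3)^{1+\ell_h}\le2$. Each step is an arrival with conditional probability at most $\eta$. Thus
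$$\mathbb E(4/3)^U\le\mathbb E\,2^{|\mathcal J|}\le(1+\eta)^m\le e^L.$$
Markov's inequality gives $\Pr(U>7L)\le(e(3/4)^7)^L\le2^{-L}$. $\square$

*Proof of Proposition 3.1.* Apply Lemma C.3 to each episode in turn. Every transcript whose steps are all feasible has the same probability under $\mathbb P_z$ and $\mathbb P_\varnothing$. The rewards add nothing, since they are determined by the displayed counters. The total variation distance is therefore at most the $\mathbb P_\varnothing$-probability of an infeasible step. The law $\mathbb P_\varnothing$ does not depend on $z$, so Lemma C.4 and a union bound over episodes finish the proof. $\square$

### C.3 Main Lower Bounds

*Proof of Theorems 3.1 and 3.2.* For Theorem 3.1, take Family I with two actions and $n=n_{\rm sim}$, treating any further actions as copies of action $0$. For Theorem 3.2, take Family II and $n=n_{\rm crit}$. Set
$$C_1=12800,\qquad L=\lfloor n/C_1^2\rfloor,\qquad N=\lceil(C_1\varepsilon L)^2\rceil.$$
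By choosing $C_0$ large, we may assume that $L$ exceeds any given constant.

*Size of the instance.* Since $n\le H$ and $\varepsilon^2n^3\le H$,
$$m+1\le2L+2C_1^2\varepsilon^2L^3+1\le H.$$
In Family I, $n\le\varepsilon^{-2}$ gives $N\le L$, and there are at most $4N\le2H$ states per step. If $\varepsilon\le1/H$, then $N=1$. In Family II there are at most $2AN\le AH$ states per step, and $2eN\le H\le\sqrt A$.

*The gap.* Choose $\rho$ by Lemma C.2. Lemma C.1 gives $u\ge\max\{100\varepsilon,1/(128L)\}$. Using the first term of Lemma C.2 for $\varepsilon\le0.1$ and the second for $0.1<\varepsilon\le0.9$, we get $\Gamma\ge1.05\varepsilon$. The first term also gives $\Gamma\ge1/(1100L)$.

*Indistinguishability.* Let $T\le2^{L/4}$ in Family I, and $T\le A^{L/4}$ in Family II. Fix a learner that makes at most $Q$ simulator queries. Choose $\xi>0$ with $\xi(TH+Q)\le\Gamma/50$.

Compare the real experiment on $(\mathcal M_{z,\xi},\nu_z)$ with an ideal one. In the ideal experiment, the episodes and the simulator use $\xi=0$, while the adversary's rule and the supplied critic are unchanged. Coupling the transitions shows that the two experiments differ by at most $\Gamma/50$ in total variation.

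The side information in the ideal experiment does not depend on $z$. For the simulator this is because $\alpha_h'=\alpha_h$, and for the critic it follows from Lemma C.1. So Proposition 3.1 applies. For some $z$, it gives
$$\mathrm{TV}(\mathbb P_z,\mathbb P_\varnothing)\le\max\{(2L^2+1)2^{-3L/4},\,2^{-L/4}\}\le\Gamma/50.$$

Under $\mathbb P_\varnothing$, every episode has expected return at most $F(p_0)$. In the real experiment, every episode therefore has expected loss at least $0.96\Gamma>\varepsilon$. Both theorems follow, since $L/4\ge n/C_0$ for large $C_0$. $\square$

## D Analysis of CARPO

### D.1 Notations

Define the *true value* $X_t=\sum_{i<t}r_i+V_t^*(s_t)\in[0,1]$, with $X_t=R$ for $t>H$. It is a supermartingale under any behavior, and a martingale while $\pi^*$ is played. If $\hat V=V^*$, then $X_t=Y_t$ at all but at most $k$ steps.

For a segment from $h$ to $h'$, put
$$\Delta=X_{h'}-X_h,\qquad M=\max_{h\le t\le h'}|X_t-X_h|,\qquad I_t=\Big[\min_{h\le i\le t}X_i,\ \max_{h\le i\le t}X_i\Big].$$
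Let $\mathcal E$ be the event that some observation at steps $h,\dots,h'-1$ is false. The symbols $\mathbb E^\pi$ and $\Pr^\pi$ refer to playing $\pi$ in the segment, conditionally on everything up to $(s_h,o_h)$. They include the randomness of $h'$.

Set $\kappa=3k/L$ and $\tau=4\kappa/\beta$. We assume $\kappa\le1/16$ and $\sigma\le\tau$.

### D.2 Preparations

**Lemma D.1 (Accuracy of a Random Checkpoint).** *Let $\hat V=V^*$. For every $\pi$ and every Lipschitz function $f$ fixed at the start of the segment,*
$$\mathbb E^\pi|f(Z_{h'})-f(X_{h'})|\le\kappa\,\mathbb E^\pi\int_{I_{h'}}|f'|.$$

*Proof.* The adversary does not see $h'$. We may therefore first run $\pi$ to the end of the episode and then draw $h'$ independently. Define $Z_t$ for every $t\ge h+2k$ as in step 3 of the algorithm.

Among the $k+1$ smallest of $Y_h,\dots,Y_t$, at least one equals its true value. The same holds for the $k+1$ largest. Hence $Z_t\in I_t$.

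Fix a real number $v$. We claim that it lies strictly between $Z_t$ and $X_t$ for at most $3k$ indices $t$. At most $k$ indices have $X_t\ne Y_t$. If $Z_t<v<X_t=Y_t$, then $Z_t$ is the $(k+1)$-th largest value so far. So $t$ is among the first $k$ indices from $h$ on with $Y_t>v$. The case $Y_t=X_t<v<Z_t$ is symmetric, and the claim follows.

Let $d_t=|f(Z_t)-f(X_t)|$ and $t_j=h+2k+j$. Integrating the claim against $|f'(v)|$ gives
$$\sum_{i\le j}d_{t_i}\le3k\int_{I_{t_j}}|f'|.$$
Since $\omega_i=L^{-1}\sum_{j\ge i}\omega_j$,
$$\sum_i\omega_id_{t_i}=\frac1L\sum_j\omega_j\sum_{i\le j}d_{t_i}\le\kappa\sum_j\omega_j\int_{I_{t_j}}|f'|.$$
Taking expectations proves the lemma. $\square$

**Lemma D.2 (Loss of One Segment).** *Let $\|\hat V-V^*\|_\infty\le\delta$. For every $\pi$,*
$$-\mathbb E^\pi\Delta\le\mathbb E^{\pi^*}G-\mathbb E^\pi G+\tfrac54\beta\,\mathbb E^\pi M^2+4\kappa(\tau-\sigma)+(2\kappa+4\sigma+\beta)\Pr\nolimits^\pi(\mathcal E)+16\delta.$$

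*Proof.* Replacing $\hat V$ by $V^*$ changes each of $Z_{h'}-Y_h$ and $\Delta'$ by at most $2\delta$. The function $\psi$ is $3$-Lipschitz on $[-1,1]$, so $G$ changes by at most $8\delta$. It therefore suffices to treat $\delta=0$.

*Case 1: $o_h=s_h$.* Here $Y_h=X_h$. Apply Lemma D.1 to $f(x)=\psi(x-X_h)$. Using $(M-\tau)_+\le M^2/(4\tau)$ and $\kappa\le1/16$, we get
$$\kappa\int_{-M}^M|\psi'|\le2\kappa(M-\sigma)_++2\kappa\beta M^2\le2\kappa(\tau-\sigma)+\frac\beta4M^2.$$
Consequently,
$$\Big|\mathbb E^\pi G-\mathbb E^\pi\big[\Delta+\beta\Delta^2+\chi(\Delta')-\chi(\Delta)\big]\Big|\le2\kappa(\tau-\sigma)+\frac\beta4\mathbb E^\pi M^2.\tag{5}$$

Under $\pi^*$, lies do not affect the true trajectory. So $\chi(\Delta')$ and $\chi(\Delta)$ have the same law, and $\mathbb E^{\pi^*}\Delta=0$. Doob's inequality gives $\mathbb E^{\pi^*}M^2\le4\mathbb E^{\pi^*}\Delta^2$. By (5),
$$\mathbb E^{\pi^*}G\ge-2\kappa(\tau-\sigma).$$

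Under a general $\pi$, the real and simulated trajectories can be coupled to agree outside $\mathcal E$. Hence $\mathbb E^\pi[\chi(\Delta')-\chi(\Delta)]\le2\sigma\Pr^\pi(\mathcal E)$, which also holds trivially when $\sigma=0$. By (5),
$$\mathbb E^\pi G\le\mathbb E^\pi\Delta+\tfrac54\beta\,\mathbb E^\pi M^2+2\kappa(\tau-\sigma)+2\sigma\Pr\nolimits^\pi(\mathcal E).$$
Subtracting the two bounds proves the claim in this case.

*Case 2: $o_h\ne s_h$.* Here $\Pr^\pi(\mathcal E)=1$. Lemma D.1 with $f(x)=x$ gives $\mathbb E^\pi|Z_{h'}-X_{h'}|\le\kappa$. Also $G-(Z_{h'}-Y_h)\in[-2\sigma,2\sigma+\beta]$. Therefore
$$\mathbb E^{\pi^*}G\ge X_h-Y_h-\kappa-2\sigma,\qquad\mathbb E^\pi G\le X_h-Y_h+\mathbb E^\pi\Delta+\kappa+2\sigma+\beta.$$
Subtracting again proves the claim. $\square$

**Lemma D.3 (Total Fluctuation).** *In each episode, $\mathbb E\sum_{\rm segments}M^2\le10$.*

*Proof.* Condition on the learner's coins, which fixes all segment lengths. Write the Doob decomposition as $X_t=X_1+U_t-J_t$. Here $U$ is a martingale, $J$ is nondecreasing, both start at $0$, and $\mathbb EJ_{H+1}\le1$.

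Since $1-X$ is a nonnegative submartingale,
$$\mathbb E(1-X_{t+1})^2-\mathbb E(1-X_t)^2\ge\mathbb E(U_{t+1}-U_t)^2.$$
Summing over $t$ gives $\mathbb EU_{H+1}^2\le1$.

On a segment, $M\le\max_t|U_t-U_h|+\min\{1,J_{h'}-J_h\}$. By Doob's inequality,
$$\mathbb EM^2\le8\,\mathbb E(U_{h'}-U_h)^2+2\,\mathbb E(J_{h'}-J_h).$$
The sum over segments is at most $8+2$. $\square$

**Lemma D.4 (Regret at One Starting Step).** *Let $K=A^{2\bar L}$ and $\lambda=\sqrt{2SH\ln A/(TK)}$. Fix $h$, and let $G^*$ be the gain that $\pi^*$ would have obtained in a segment. Summing over all segments of the $T$ episodes that start at $h$ and have length at most $\bar L$,*
$$\mathbb E\sum(G^*-G)\le5\sqrt{2TKSH\ln A}.$$

*Proof.* This is the analysis of EXP4. Condition on the past, on $h'$, and on the random seeds of the environment, the simulator and the adversary. Each policy then produces a definite string of real and simulated actions.

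These strings partition $\Pi$ into at most $K$ classes. The loss $l(\pi)=(3-G)/5\in[0,1]$ is constant on each class, and $\Pi'$ is the class of the sampled policy. So the estimate $\hat l(\pi)=l(\pi)\mathbb I(\pi\in\Pi')/p_h(\Pi')$ is unbiased, and $\mathbb E\langle p_h,\hat l^2\rangle\le K$.

For nonnegative losses, exponential weights satisfy
$$\sum\big(\langle p_h,\hat l\rangle-\hat l(\pi^*)\big)\le\frac{\ln|\Pi|}\lambda+\frac\lambda2\sum\langle p_h,\hat l^2\rangle.$$
At most one segment per episode starts at $h$. Taking expectations completes the proof. $\square$

### D.3 Main Upper Bounds

*Proof of Theorem 4.1.* **No side information.** Run EXP4 on whole episodes with loss $1-R$. The proof of Lemma D.4 applies with $K=A^H$ and gives $\mathrm{Loss}_T\le\sqrt{2A^HSH\ln A/T}$. This proves the bound on $T_{\rm blind}$. It also proves the other two bounds when $\varepsilon<1/H$, since then $n_{\rm crit}=n_{\rm sim}=H$. From now on, let $\varepsilon\ge1/H$.

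**A general bound.** Sum Lemma D.2 over all segments, using the following facts.

- In each episode, the increments $\Delta$ add up to $R-V_1^*(s_1)$.
- The event $\mathcal E$ occurs in at most $k$ segments per episode.
- An episode has at most $H$ segments, and at most $1+H/L$ in expectation, because each step after the first starts a segment with probability at most $1/L$.
- A segment is longer than $\bar L$ with probability at most $e^{-(\bar L-2k)/L}$, and always $G^*-G\le5$.

With Lemmas D.3 and D.4, we obtain
$$\begin{aligned}\mathrm{Loss}_T\le{}&14k\beta+2k\kappa+4k\sigma+4\kappa(\tau-\sigma)\Big(1+\frac HL\Big)\\&+16H\delta+5He^{-(\bar L-2k)/L}+5H\sqrt{\frac{2A^{2\bar L}SH\ln A}T}.\end{aligned}\tag{6}$$

Choose
$$\beta=\frac\varepsilon{100k},\quad\delta\le\frac\varepsilon{200H},\quad\bar L=2k+\Big\lceil L\ln\frac{100H}\varepsilon\Big\rceil,\quad T\ge\frac{10^3A^{2\bar L}SH^3\ln A}{\varepsilon^2}.$$
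The first term of (6) and the three terms on its second line then total less than $\varepsilon/2$. Note that $\tau=1200k^2/(\varepsilon L)$. We bound the three remaining terms in two ways. In both, $\kappa\le1/16$ and $\sigma\le\min\{1,\tau\}$.

**Using only the critic.** Take $\sigma=0$ and $L=\lceil10^5k^3(H/\varepsilon^2)^{1/3}\rceil$. Since $H\ge1/\varepsilon$, we have $L\ge10^5k^3/\varepsilon$. The remaining terms equal
$$\frac{6k^2}L+\frac{14400k^3}\varepsilon\Big(\frac1{L^2}+\frac H{L^3}\Big)\le\frac\varepsilon{10}.$$

**Using simulated segments.** Take $\sigma=\tau$ and $L=\lceil10^5k^3/\varepsilon^2\rceil$. The remaining terms equal
$$\frac{6k^2}L+\frac{4800k^3}{\varepsilon L}\le\frac\varepsilon{10}.$$

The first choice applies in the critic model. In the simulator model, the learner first computes $\hat V$ by backward induction, clipping to $[0,1]$ and using $O(H^2\delta^{-2}\log(SAH/\varepsilon))$ fresh queries for each $(h,s,a)$. By Hoeffding's inequality and a union bound, each step adds error at most $\delta/H$, except with total probability $\varepsilon/10$. The learner then uses whichever of the two choices has the smaller $L$.

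In each model, $\mathrm{Loss}_T\le\varepsilon$ and $\bar L=O(k^3n\log(2H))$, where $n$ is $n_{\rm crit}$ or $n_{\rm sim}$, respectively. The factor $10^3H^3\ln A$ is absorbed into the exponent. $\square$

## E Analysis of Hindsight Feedback

*Proof of Proposition 4.1.* For each $h$, keep the partition of the states generated by the pairs $(s_h,o_h)$ revealed so far. The policy $\pi^*$ is constant on its cells. Call an episode *new* if it merges two cells. There are at most $SH$ new episodes.

Let $n_h(s,a)$ count the true visits in earlier episodes, and put $\bar n=\max\{n,1\}$. The confidence set consists of all models that meet two conditions:

- their rewards lie in $[0,1]$ and agree with those observed;
- their transitions are within $\zeta/\sqrt{\bar n_h(s,a)}$ of the empirical ones in $\ell_1$.

Here $\zeta=C\sqrt{S\log(2SAHT)}\ge2$. By Hoeffding's inequality and a union bound over subsets of states, the true model stays in this set throughout with probability at least $1-1/T$.

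In each episode, maximize the clean value jointly over models in the confidence set and policies in $\Pi$ that are constant on cells. Play the maximizing policy $\pi$. When the true model is in the set, optimism and the simulation lemma give
$$V_1^*(s_1)-V_1^\pi(s_1)\le\mathbb E^\pi_{\rm clean}\sum_h\frac{2H\zeta}{\sqrt{\bar n_h(s_h,a_h)}}.$$

Unless the episode is new, $\pi(o_h)=\pi(s_h)$ at every step. The clean and attacked trajectories can thus be coupled to agree except in new episodes. Passing to the attacked trajectory on both sides of the inequality costs at most $(1+2H^2\zeta)\Pr(\text{new})$.

For each $h$, the sum of $\bar n_h(s_h,a_h)^{-1/2}$ over the episodes is at most $3\sqrt{SAT}$. Hence
$$T\cdot\mathrm{Loss}_T\le6H^2\zeta\sqrt{SAT}+SH(1+2H^2\zeta)+1,$$
which gives the stated bound. $\square$

## F Limitations and Future Work

The hard instances contain nearly tied actions, with $\xi$ exponentially small or smaller. This is unavoidable in the simulator model, since a known lower bound on the action gaps lets the simulator identify $\pi^*$.

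The lower bounds also use an adversary with memory within the episode, and a learner that does not know $B^*$. They do not apply to training with self-generated attacks, and so do not conflict with the experiments of Li et al. (2025b).

Our upper bounds are statistical, and we make no claim of computational efficiency. For $T_{\rm blind}$, we determine the exponent only when $\varepsilon=O(1/H)$. At constant accuracy it lies between $H^{1/3}$ and $H$, up to logarithmic factors. Closing this gap, removing the logarithmic factors and finding the sharp dependence on $k$ remain open.
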